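# Trading Machines, Speed and Rejection in Online Non-Preemptive Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Extra speed, extra machines and rejection are the three standard forms of resource augmentation in online scheduling. We study how they combine for minimizing total weighted flow-time without preemption or restarts. Suppose that the algorithm has $\ell$ copies of each unrelated machine, runs them at speed $1+\epsilon_s\le 2$, and may reject an $\epsilon_r$-fraction of the total weight. For $\epsilon_s>0$, we give a deterministic $O(\epsilon_r^{-1/\ell}/\epsilon_s)$-competitive algorithm. For every fixed $\ell\ge2$, this is optimal among deterministic algorithms, up to a constant factor, whenever $\epsilon_s\ge\epsilon_r^{1/(\ell(\ell+1))}$. At unit speed and for $\ell\ge2$, we obtain the ratio $O(\epsilon_r^{-1/(\ell-1)})$ and prove that no deterministic algorithm attains the exponent $1/\ell$. Hence an arbitrarily small speed-up changes the exponent. We also show that $\Theta(\log(1/\epsilon_r))$ copies are necessary and sufficient for a constant deterministic ratio. Finally, we compare $M$ identical machines of speed $s\ge1$ with $m$ machines of unit speed. For fixed parameters with $Ms>m$ and $m/s$ not an integer, the optimal ratio is $\Theta(\epsilon_r^{-1/L})$, where $L=\lfloor M/\lceil m/s\rceil\rfloor$, with or without randomization.

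**Keywords and phrases** Online algorithms, Non-preemptive scheduling, Machine augmentation, Rejection, Dual fitting

## 1 Introduction

Worst-case analysis says little about online non-preemptive scheduling. An algorithm must eventually start a long job, and the adversary can answer with many short ones. Resource augmentation softens this conclusion by giving the algorithm faster machines [7], more machines [12], or the right to discard a few jobs [3].

Lucarelli, Thang, Srivastav and Trystram [11] placed these three resources in a single framework and combined two of them. With speed $1+\epsilon_s$ and rejection of an $\epsilon_r$-fraction of the weight, they obtained an $O(1/(\epsilon_r\epsilon_s))$-competitive algorithm for weighted flow-time on unrelated machines. Later work removed the speed and kept the ratio polynomial in $1/\epsilon_r$ [6, 10]. In all these guarantees the ratio is at least $1/\epsilon_r$, which is large for a system that can afford to lose very little.

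In this paper, we bring in the third resource and ask: *what is an extra machine worth, measured in rejected weight and in speed?*

### 1.1 Combined Resource Augmentation and Approach

Give the algorithm $\ell$ copies of each machine. One could let each copy reject an $\epsilon_r^{1/\ell}$-fraction of its input and pass it on to the next copy. However, the jobs that need to be rejected are already running, so this requires restarts, which the model of [11] forbids.

We instead simulate a preemptive schedule and bound its cost by duality. The simulation forwards jobs to the real machines at a controlled pace, so that small jobs never come in a large burst. On the real machines, the jobs running at the same time have sizes that decrease by a factor $c=\epsilon_r^{-1/\ell}$. When all copies are busy, a new job is blocked only for the duration of the *smallest* running job, but its weight counts towards rejecting the *largest*. The gap $c^{\ell-1}$ between the two is the source of the gain.

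Blocking also leaves a backlog. A slightly faster machine absorbs it. Without extra speed, the algorithm may have to run two comparable jobs at once in order to catch up, and it then has one copy fewer in reserve. Our main lower bound exploits these moments.

### 1.2 Our Contributions

For deterministic algorithms on unrelated machines, with $0\le\epsilon_s\le1$, we prove the following.

- For $\epsilon_s>0$ and every $\ell\ge1$, there is an $O(\epsilon_r^{-1/\ell}/\epsilon_s)$-competitive algorithm (Theorem 8). The case $\ell=1$ is the bound of [11].
- For $\epsilon_s=0$ and every $\ell\ge2$, there is an $O(\epsilon_r^{-1/(\ell-1)})$-competitive algorithm (Theorem 11).
- For every fixed $\ell\ge2$, the ratio is $\Omega\big(\epsilon_r^{-1/\ell}\min\{1/\epsilon_s,\ \epsilon_r^{-1/(\ell(\ell+1))}\}\big)$, already on two machines (Theorem 3).

The constants in the upper bounds are absolute. Together with Lemma 2, they show that $\Theta(\log(1/\epsilon_r))$ copies are necessary and sufficient for a constant ratio.

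These results give a new answer to the question in [11] of whether speed can be eliminated: in the presence of extra machines, eliminating it costs a polynomial factor. With two copies, the optimal ratio is $\Theta(\epsilon_r^{-1/2})$ at every fixed speed in $(1,2]$, but $\Omega(\epsilon_r^{-2/3})$ at speed $1$. We do not determine the exact exponent at unit speed. Our bounds place its reciprocal between $\ell-1$ and $\ell-1+\frac{2}{\ell+2}$, so for large $\ell$ a small speed-up is worth almost exactly one copy.

On identical machines, enough speed also acts as additional copies (Theorem 13). Unless $m/s$ is an integer, the optimal exponent is $1/L$, where $L\ge1$ is the number of disjoint groups of the algorithm's machines that can each match the adversary's total speed. This lower bound holds even for randomized algorithms and unit weights.

### 1.3 Related Work

To our knowledge, machine augmentation and rejection have not been combined before for this problem.

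With rejection alone, Lucarelli et al. [9] obtained the ratio $O(1/\epsilon_r^2)$ for unit weights. Gupta, Kumar and Li [6] and Lucarelli et al. [10] obtained $O(1/\epsilon_r^3)$ for arbitrary weights on unrelated machines.

With extra machines alone, Phillips et al. [12] gave a constant-competitive algorithm on $O(m\log P)$ identical machines, where $P$ is the ratio between the extreme job sizes. The closest earlier trade-off is that of Epstein and van Stee [4]. For $n$ unweighted jobs and $\ell$ machines against one, they proved the ratio $\Theta(\min\{n,P\}^{1/\ell})$ for fixed $\ell$, with $n$ and $P$ known in advance. Our bounds depend on neither parameter. Geng et al. [5] give recent results without augmentation.

We borrow several ideas. The dispatching rule and its dual analysis are those of Anand, Garg and Kumar [1], with an extra term modelled on the prediction term of [11]. The rejection counters also come from [11]. Geometric size classes on extra machines appear in [4, 12], and nested lower-bound instances appear in [4]. Following a simulated preemptive schedule goes back to [13], and dispatching as if the machines were faster is used in [6]. The overflow rule of Section 4 is the greedy rule of buffer management [8].

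## 2 Problem Definition and Notation

Let $\mathcal M$ be a set of unrelated machines. A job $j$ becomes known at its release time $r_j$, together with its weight $w_j>0$ and its size $p_{ij}\in(0,\infty]$ on each machine $i$. Its density is $\delta_{ij}=w_j/p_{ij}$. We drop the index $i$ when the machine is fixed. If $j$ completes at time $C_j$, its flow-time is $F_j=C_j-r_j$.

The adversary has one unit-speed copy of each machine and completes every job non-preemptively. Its minimum cost $\sum_jw_jF_j$ is denoted by $\mathrm{OPT}$.

The algorithm has $\ell$ copies of each machine, of speed $1+\epsilon_s$. It must complete or reject every job, and it may interrupt a job only by rejecting it. The rejected weight must be at most $\epsilon_r\sum_jw_j$, where $0<\epsilon_r<1$. Since the input may end at any time, a deterministic algorithm must always respect this budget relative to the weight released so far. The cost of the algorithm is $\sum w_jF_j$ over the completed jobs.

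Our upper bounds also hold against a preemptive and migratory adversary, and when each rejected job is charged for its time in the system. Simultaneous events are handled one at a time: completions first, then releases, then the forwarding of jobs (Section 3.2), and starts last.

## 3 Scheduling to Minimize Total Weighted Flow-time

We begin with the lower bounds. Here the algorithm is deterministic, $0\le\epsilon_s\le1$, and sizes are measured at the adversary's speed. A single job shows that every competitive ratio is at least $1/2$.

Both lower bounds use a gadget with parameters $R\ge1$ and $y>0$. Put $y_k=y/(8R)^k$. A *chain* of length $d$, launched at time $t_0$, consists of jobs $k=1,\dots,d$, all restricted to the same machine. Job $k$ has size $y_k$ and weight $2^k/y_{k-1}$, and it is released at $t_{k-1}+y_{k-1}/8$. If the algorithm starts it before $t_{k-1}+y_{k-1}/4$, then $t_k$ denotes its starting time and the chain continues. Otherwise the chain *stalls at $k$* at that moment, and its later jobs are not released. The chain is over when it stalls or when job $d$ is started.

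▶ **Lemma 1.** *A chain has the following properties.*

1. *It is over before $t_0+y/2$, and none of its jobs completes before it is over.*
2. *A stall at $k$ costs the algorithm at least $2^k/8$, unless job $k$ is rejected.*
3. *The adversary can execute the chain within $[t_0,t_0+y]$, paying at most $3\cdot2^k/(8R)$ for job $k$.*

**Proof.** If $t_k$ is defined, the chain is over by $t_k+\sum_{h\ge k}y_h/4<t_k+y_k/2$. Job $k$ needs at least $y_k/2$ time, which gives the first property. The second holds because job $k$ waits for $y_{k-1}/8$.

For the third, we show by backward induction that job $k$ can be given flow-time at most $3y_k$. The later jobs are released in $(t_k,t_k+y_k/2)$ and have flow-time at most $3y_k/8$, so they run within $[t_k,t_k+y_k]$. Execute job $k$ at its release if there is no later job or if it then ends by $t_k$. Otherwise start it at $t_k+y_k$. In both cases its flow-time is at most $3y_k$. The same containment for $k=0$ places the whole chain in $[t_0,t_0+y]$. ◀

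▶ **Lemma 2.** *For every $\ell\ge1$ and $0\le\epsilon_s\le1$, every deterministic algorithm has competitive ratio at least $\epsilon_r^{-1/\ell}/200$, even if $|\mathcal M|=1$.*

**Proof.** Let $R=\epsilon_r^{-1/\ell}/33$. We may assume $R\ge1$. Release a job $0$ of size $y=1$ and weight $w_0=1/(8R)$. When the algorithm starts it, launch a chain of length $\ell$. Job $k$ has weight $(16R)^kw_0$, so the total weight is less than $w_0/\epsilon_r$ and nothing can be rejected. Since $\ell+1$ jobs cannot run at once, the chain stalls at some $k$ and the algorithm pays at least $2^k/8$. The adversary treats job $0$ as in Lemma 1 and pays less than $6\cdot2^k/(8R)$ in total. The ratio is at least $R/6$. ◀

When the speed is close to $1$, the adversary can do better.

▶ **Theorem 3.** *Fix $\ell\ge2$ and let $0\le\epsilon_s\le1$. On two unrelated machines, every deterministic algorithm has competitive ratio $\Omega(\phi\,\epsilon_r^{-1/\ell})$, where*
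$$\phi=\min\big\{1/\epsilon_s,\ \epsilon_r^{-1/(\ell(\ell+1))}\big\}$$
*and the hidden constant depends only on $\ell$.*

**Proof.** Let $\beta=1/(24\ell)$, $c=\lfloor\kappa\epsilon_r^{-1/\ell}\rfloor$ and $R=c\phi$. The constant $\kappa\le1/2$ will be fixed below as a function of $\ell$. Hidden constants in this proof depend on $\ell$ but not on $\kappa$. We may assume that $\epsilon_r$ is small enough that $c\ge\max\{\phi,2/\beta\}$. We construct an instance on which the algorithm pays $\Omega(R)$ and the adversary pays $O(1)$.

**Phase 1: creating a backlog.** A job of level $h$ has size $p_h=(8c)^{1-h}$. Its weight is $1$ if $h=1$ and $c^{h-2}$ otherwise. First, release one job of level $1$ that can run on either machine. All later jobs are restricted to the machine on which the algorithm starts it.

Suppose that the algorithm first starts a job of level $h$ at time $T_h$. Release jobs of level $h+1$ at the times $T_h+zp_{h+1}$, for $z=1,\dots,c$. If the algorithm starts one of them before $T_h+(c+1)p_{h+1}$, cancel the remaining releases and repeat with $h+1$. Otherwise the phase ends at that time.

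Levels $1,\dots,\ell+1$ have total weight at most $2c^\ell<1/\epsilon_r$, so no job is rejected while only these levels are present. Since $(c+1)p_{h+1}\le p_h/4$, the phase ends before $T_h+p_h/2$, and the job started at $T_h$ cannot complete earlier. Hence no job of level $\ell+1$ can be started, and the phase ends with some $h\le\ell$.

At that point the algorithm has a *backlog* of $c$ unstarted jobs of level $h+1$. Their total size is $x=p_h/8$ and their total weight is $W=c^h$, so
$$Wx=c/8^h=\Theta(c).$$
The total weight released so far is at most $2W$.

**Phase 2: making the backlog expensive to clear.** Put $q=x/R$, $y=\beta q/\phi$ and $n=\lfloor\beta\phi R\rfloor$. Divide the time after Phase 1 into slots of length $q$, each either *ordinary* or a *pause*. At the start of each ordinary slot, release a *stream job* of size $q$ and weight $W/R$. The backlog jobs and the stream jobs are called *base jobs*. They have density $W/x$ and size at least $q$.

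Suppose that, during an ordinary slot, the algorithm is running two base jobs that are both at least $y$ time units from completion. At the first such moment, launch a chain of length $\ell-1$ with parameters $R$ and $y$, and declare the next two slots to be pauses. All other slots are ordinary. The phase stops after $n$ slots or after $\lceil\beta R\rceil$ chains, whichever comes first. The last chain and its pauses are played out.

Since $1/y=8^h\phi^2W/\beta$, every chain job weighs more than $W$, and a whole chain weighs $O(\phi^2R^{\ell-2}W)$. The stream weighs at most $\phi W$. Using $\phi^{\ell+1}\le\epsilon_r^{-1/\ell}$, the total weight of the instance is
$$O(\phi^2R^{\ell-1}W)=O(\phi^{\ell+1}c^{\ell-1}W)=O(\kappa^{\ell-1}W/\epsilon_r).$$
Fix $\kappa$ so that the rejection budget is at most $\beta W/2$. Then no chain job is rejected. At most $\beta R/2$ base jobs are rejected, and their total size is at most $\beta x/2$.

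**Case 1: $\lceil\beta R\rceil$ chains are launched.** The chains are disjoint in time. For at least $\beta R/2$ of them, neither of the two base jobs is rejected during the chain. Such a chain has only $\ell-2$ copies available for its $\ell-1$ jobs, so it stalls. By Lemma 1, the algorithm pays $\Omega(R)$.

**Case 2: fewer than $\beta R$ chains are launched.** Call an ordinary slot *quiet* if no chain is launched in it. We split the work done on base jobs during the $n$ slots into three parts.

- At most $3\beta R$ slots are not quiet. The work done in them is at most $3\beta R\cdot2\ell q=x/4$.
- The work done on jobs that are less than $y$ time units from completion is at most $2y(c+n)\le3\beta x$.
- The remaining work is done in quiet slots, on one job at a time. In each such slot it exceeds the size of the new stream job by at most $\epsilon_sq$. These excesses total at most $n\epsilon_sq\le\beta x$.

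Thus, throughout the $n$ slots, the pending base jobs that will never be rejected have total size at least $x-x/4-4\beta x-\beta x/2\ge x/2$. Their weight is at least $W/2$. The algorithm pays at least $nqW/2=\Omega(\phi Wx)=\Omega(R)$.

**The adversary's schedule.** The first job runs on the other machine, at cost $1$. For each level $g\in\{2,\dots,h\}$, the last released job is postponed until after Phase 2, and these jobs then run in increasing order of size. Phase 2 lasts $O(\phi p_h)$, so the postponed job of level $g$ costs $O(c^{g-2}\phi p_g)=O(\phi/c)=O(1)$. All other jobs of Phase 1 run at their release, at a cost of at most $1$ per level.

The stream job of a quiet slot runs in that slot. If a chain is launched in a slot, the chain is executed within that slot and the next one, and the stream job runs in the second pause. The stream costs at most $n\cdot3q\cdot W/R=O(\phi Wx/R)=O(1)$. Each of the $O(R)$ chains costs $O(1/R)$. Hence $\mathrm{OPT}=O(1)$. ◀

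We now turn to the upper bound.

### 3.1 Linear Programming Formulation

For the upper bounds, we rescale sizes so that the algorithm's machines have speed $1$ and the adversary's have speed $a=1/(1+\epsilon_s)$. Let $x_{ij}(t)\ge0$ be the rate at which machine $i$ processes job $j$ at time $t\ge r_j$. Following [1, 11], let $\mathrm{LP}(a)$ be the value of
$$\min\sum_{i,j}\int_{r_j}^\infty\delta_{ij}(t-r_j+p_{ij})\,x_{ij}(t)\,dt$$
subject to
$$\sum_i\int_{r_j}^\infty\frac{x_{ij}(t)}{p_{ij}}\,dt\ge1\quad\forall j,\qquad\qquad\sum_jx_{ij}(t)\le a\quad\forall i,t.$$

Every schedule of the adversary, even a preemptive and migratory one, gives a feasible solution. For each job, the terms $t-r_j$ and $p_{ij}$ each contribute at most $w_jF_j$. Therefore $\mathrm{LP}(a)\le2\,\mathrm{OPT}$.

The dual maximizes $\sum_j\lambda_j-a\sum_i\int_0^\infty\gamma_i(t)\,dt$ over nonnegative variables satisfying
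$$\frac{\lambda_j}{p_{ij}}-\gamma_i(t)\le\delta_{ij}(t-r_j)+w_j\qquad\forall i,\ j,\ t\ge r_j.\tag{1}$$

### 3.2 Algorithm and Dual Variables

For each $i\in\mathcal M$, the algorithm $\mathcal A$ simulates one preemptive *virtual machine* of speed $\sigma\ge1/2$. The simulation completes all jobs and ignores the real schedule. In this section,
$$\sigma=(1+a)/2\qquad\text{and}\qquad c=\epsilon_r^{-1/\ell}.$$

**Dispatching policy.** Each virtual machine lists its pending jobs $u$ in non-increasing order of $w_u/q_u$, where $q_u$ is the remaining size, and processes the first one. Only the ratio of the first job increases, so the relative order of two jobs never changes. In particular, the order of the virtual completion times $\widetilde C_u$ of the released jobs is known online.

Inserting a new job $j$ into the list of $i$ increases the virtual cost, assuming no further releases, by
$$\Delta_{ij}=\frac1\sigma\Big(w_jp_{ij}+\sum_{u}\min\{w_jq_u,\ w_up_{ij}\}\Big),$$
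where the sum is over the current list. We dispatch $j$ to a machine $i(j)$ minimizing $\lambda_{ij}=\Delta_{ij}+w_jp_{ij}$.

The remaining policies operate separately for each $i$.

**Pacing policy.** Group $g\in\mathbb Z$ consists of the jobs with size in $(2^{g-1},2^g]$. Its *account* is the work done on the group by the virtual machine, minus the total size of the jobs of the group forwarded so far. Among the released jobs of the group that are not yet forwarded, consider the job $j$ with the smallest $\widetilde C_j$. As soon as the account is at least $p_j$, we *forward* $j$ to the real machines, and repeat. A job is *waiting* if it has been forwarded but neither started nor rejected.

**Rejection policy.** Each job $u$ has a counter $v_u$, initially zero. If all $\ell$ copies are busy when $j$ is forwarded, we add $w_j$ to the counter of the largest running job $u$. We reject $u$ if now $v_u>w_u/\epsilon_r$.

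**Scheduling policy.** If all copies are still busy after this step, let $b_j$ be the size of the smallest running job. Otherwise let $b_j=0$. The *tolerance* of $j$ is
$$\tau_j=\max\{cp_j,\ b_j\}.$$
Consider the waiting job $j$ of smallest tolerance, with ties broken by a fixed order. If some copy is free and every running job has size at least $cp_j$, we start $j$ and repeat. Otherwise we start nothing.

It remains to define the dual variables. Let $W_i(t)$ be the total weight pending on virtual machine $i$ at time $t$. We set $\lambda_j=\frac13\min_i\lambda_{ij}$ and $\gamma_i(t)=W_i(t)/(3\sigma)$.

### 3.3 Analysis

Let $V=\sum_jw_j(\widetilde C_j-r_j)$ and $\Pi=\sum_jw_jp_{i(j)j}$. The first two lemmas hold for every $\sigma\ge1/2$.

▶ **Lemma 4.** *The dual variables are feasible, and $(1-a/\sigma)V+\Pi\le3\,\mathrm{LP}(a)$.*

**Proof.** Fix $i$, $j$ and $t\ge r_j$, and consider the list of $i$ when $j$ is released. The jobs of this list that complete virtually by time $t$ have total remaining size at most $\sigma(t-r_j)$. The others have total weight at most $W_i(t)$. Hence
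$$\frac{\lambda_{ij}}{p_{ij}}=\Big(1+\frac1\sigma\Big)w_j+\frac1\sigma\sum_u\min\{\delta_{ij}q_u,w_u\}\le3w_j+\delta_{ij}(t-r_j)+\frac{W_i(t)}\sigma .$$
Dividing by $3$ gives (1). Moreover, $\sum_j\Delta_{i(j)j}=V=\sum_i\int W_i(t)\,dt$. The dual objective is therefore $(V+\Pi-aV/\sigma)/3$, and weak duality applies. ◀

▶ **Lemma 5.** *Every job $j$ is forwarded by time $\widetilde C_j$. For each machine, each closed interval $I$ and each $q>0$, the jobs of size at most $q$ forwarded during $I$ have total size at most $\sigma|I|+4q$.*

**Proof.** The account of group $g$ is never negative. After the forwarding step at any time, it is zero if all released jobs of the group have been forwarded, and less than $2^g$ otherwise. So the total size forwarded from the group during $I$ is at most $2^g$ plus the virtual work on the group during $I$. Summing over the groups with $2^g<2q$ proves the second claim.

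Suppose that $j$ is not forwarded by $\widetilde C_j$. Call a job $u$ of its group *early* if $\widetilde C_u\le\widetilde C_j$. Let $[t_0,\widetilde C_j]$ be the longest interval ending at $\widetilde C_j$ throughout which some released early job is not yet forwarded. Let $S$ be the set of early jobs released in this interval. All other early jobs were forwarded before $t_0$, so only jobs of $S$ are forwarded from the group during the interval. The virtual machine processes all of $S$ within the interval. At time $\widetilde C_j$, the account therefore covers all jobs of $S$ not yet forwarded. The first of them would have been forwarded, a contradiction. ◀

▶ **Lemma 6.** *Every job $j$ waits for at most $5\tau_j/(1-\sigma)$ time units.*

**Proof.** Let $\tau=\tau_j$, and call a job *urgent* if its tolerance is at most $\tau$. Urgent jobs have size at most $\tau$. Suppose that $j$ is waiting at time $t_1$. Let $[t_0,t_1]$ be the longest interval ending at $t_1$ throughout which some urgent job is waiting. Call a job *old* if it was started before $t_0$, and *new* if it is started in $[t_0,t_1]$. By the scheduling policy, new jobs are urgent, so they were forwarded in $[t_0,t_1]$.

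We claim that a new job is running at every time $t\in[t_0+\tau,t_1]$. Otherwise only old jobs are running at $t$, and each of them has size greater than $\tau$. The waiting job $u$ of smallest tolerance satisfies $cp_u\le\tau$, so it passes the size test. As it has not been started, all $\ell$ copies are running old jobs. These same jobs occupied all copies at time $t_0$, when some urgent job $u'$ was forwarded. Then $b_{u'}>\tau$, a contradiction.

By the claim and Lemma 5, $t_1-t_0-\tau\le\sigma(t_1-t_0)+4\tau$. Since $j$ was forwarded no earlier than $t_0$, the lemma follows. ◀

▶ **Lemma 7.** *The rejected weight is at most $\epsilon_r\sum_jw_j$, and $\sum_jw_j\tau_j\le2c\,\Pi$.*

**Proof.** Each job increases at most one counter, and a rejected job $u$ has $w_u<\epsilon_rv_u$. This proves the first claim.

If $b_j>0$, then $j$ increased the counter of some job $u$ without causing its rejection. The sizes of the $\ell$ running jobs decrease by factors of at least $c$, so $b_j\le p_u/c^{\ell-1}$. For a given $u$, these jobs $j$ have total weight at most $w_u/\epsilon_r=c^\ell w_u$. Hence $\sum_jw_jb_j\le c\,\Pi$, and the second claim follows. ◀

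▶ **Theorem 8.** *For every $\ell\ge1$, $\epsilon_s>0$ and $\epsilon_r\in(0,1)$, the algorithm $\mathcal A$ rejects at most an $\epsilon_r$-fraction of the weight and is $126\,\frac{1+\epsilon_s}{\epsilon_s}\,\epsilon_r^{-1/\ell}$-competitive on unrelated machines.*

**Proof.** We have $1-\sigma=(1-a)/2$ and $1-a/\sigma\ge(1-a)/2$. Split the time that a job spends in the system at its forwarding and at its start. By Lemmas 4–7, the cost is at most
$$V+\frac{20c\,\Pi}{1-a}+\Pi\le\frac{21c}{1-a}\Big(\big(1-\tfrac a\sigma\big)V+\Pi\Big)\le\frac{63c}{1-a}\,\mathrm{LP}(a).\tag{2}$$
Finally, $\mathrm{LP}(a)\le2\,\mathrm{OPT}$ and $1-a=\epsilon_s/(1+\epsilon_s)$. ◀

## 4 Unit Speed on Unrelated Machines

In this section, $\epsilon_s=0$ and $\ell\ge2$. Let
$$c=\max\{10,\ (3/\epsilon_r)^{1/(\ell-1)}\},\qquad\eta=\frac1{3c},\qquad\sigma=1+\eta .$$
The algorithm $\mathcal B$ keeps the dispatching and pacing policies of $\mathcal A$. The virtual machine is now faster than a real one, so the copies must absorb a small overload.

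For each machine, the forwarded jobs are kept in *lanes* indexed by $e\in\mathbb Z$. A lane contains waiting jobs and possibly a running job. The *natural lane* of $j$ is $h_j=\lceil\log_cp_j\rceil$. No job is placed below its natural lane, so the jobs of lane $e$ have size at most $c^e$. Let $H$ denote the currently highest non-empty lane, with $H=-\infty$ if all lanes are empty.

**Rejection policy.** A forwarded job $j$ brings $w_j$ units of credit. While $H\ge h_j+\ell$ and credit remains, choose a job $u$ in lane $H$. Transfer credit to its counter until the credit runs out or $v_u=w_u/\epsilon_r$. In the latter case, reject $u$. At the end, $j$ enters lane $\max\{h_j,H-\ell+1\}$.

**Promotion policy.** After each such entry, scan the lanes upwards. While the waiting jobs of lane $e$ have total size greater than $9c^e$, *promote* the least dense of them to lane $e+1$.

**Scheduling policy.** Lane $e$ is served by copy $e\bmod\ell$. A free copy starts the densest job of the lowest non-empty lane that it serves.

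▶ **Lemma 9.** *During any interval in which lane $e$ is non-empty, its copy is busy and spends at most $c^e$ time units on other lanes. The jobs entering lane $e$ during a closed interval $I$ have total size at most $\sigma|I|+5c^e$.*

**Proof.** Whenever a job enters a lane $f$, all lanes from $f+\ell$ upwards are empty. This holds for the initial entry by definition, and the upward scan preserves it.

A higher lane served by the same copy can start a job only when lane $e$ is empty. Lane $e$ then stays empty until that job ends. So only lower lanes can delay lane $e$. Those served by the same copy receive no job while lane $e$ is non-empty, and they contain at most $\sum_{f\le e-2}10c^f\le c^e$ work.

A job entering lane $e$ during $I$ was either forwarded during $I$ or waiting in a lower lane just before $I$. By Lemma 5, jobs of the first kind have total size at most $\sigma|I|+4c^e$. Those of the second kind have total size at most $\sum_{f<e}9c^f\le c^e$. ◀

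Let $N_e$ be the total weight of the jobs that ever enter lane $e$.

▶ **Lemma 10.** *The weight promoted from lane $e$ is at most $\eta N_e$. The total weighted time spent in lane $e$ is at most $12c^eN_e$.*

**Proof.** Fix $\rho>0$, and call a job *dense* if its density is at least $\rho$. Consider a maximal period, beginning at time $t_0$, in which lane $e$ has a dense waiting job. Suppose that dense jobs of total size $X>0$ are promoted in this period, the last one at time $t$. Let $Y$ be the work done in lane $e$ during $[t_0,t]$ on dense jobs that entered in this period.

Apart from this work, the copy serves only other lanes and at most one job of lane $e$ that started before the period. Hence $t-t_0\le Y+2c^e$. Just after the last promotion, the waiting jobs are all dense and have total size greater than $8c^e$. Lemma 9 gives
$$X+Y+8c^e\le(1+\eta)(Y+2c^e)+5c^e,$$
so $X\le\eta Y$. Summing over periods, at most an $\eta$-fraction of the total size of the dense jobs entering the lane is promoted. For any set of jobs, $\int_0^\infty\sum_{j:\delta_j\ge\rho}p_j\,d\rho=\sum_jw_j$. Integrating over $\rho$ proves the first claim.

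Next, consider the stay of a job $j$ in lane $e$. It runs for at most $c^e$ time units, and it waits for other lanes for at most $c^e$. It waits for a less dense job of lane $e$ only if that job was already running when $j$ entered, which takes at most $c^e$. Over all $j$, these three parts cost at most $3c^eN_e$.

At all other times, $j$ waits for a job $u$ of lane $e$ with $\delta_u\ge\delta_j$. While $u$ runs, the waiting jobs of density at most $\delta_u$ have total weight at most $9c^e\delta_u$. Their waiting costs at most $9c^ew_u$. Summing over $u$ gives $9c^eN_e$. ◀

▶ **Theorem 11.** *For every $\ell\ge2$ and $\epsilon_r\in(0,1)$, the algorithm $\mathcal B$ uses unit speed, rejects at most an $\epsilon_r$-fraction of the weight, and is $216\max\{10,(3/\epsilon_r)^{1/(\ell-1)}\}$-competitive on unrelated machines.*

**Proof.** Rejecting $u$ consumes $w_u/\epsilon_r$ credit, which proves the bound on the rejected weight.

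Let $\Phi$ be the sum of $c^eN_e$ over all lanes of all machines. It is finite, because no promotion occurs from a lane $e$ in which $9c^e$ exceeds the total size of the dispatched jobs. A job can enter a lane in three ways.

- Initial entries into the natural lane contribute at most $c\,\Pi$ to $\Phi$.
- Promotions contribute at most $\eta c\,\Phi=\Phi/3$, by Lemma 10.
- A job that initially enters a lane $e$ above its natural lane has spent all its credit on jobs in lanes $e+\ell-1$ or higher. Each job $u$ receives at most $w_u/\epsilon_r$ credit. If $e_u$ is the last lane of $u$, these entries contribute at most
$$\sum_u\frac{w_u}{\epsilon_r}\,c^{e_u-\ell+1}\le\frac{\Phi}{\epsilon_rc^{\ell-1}}\le\frac\Phi3 .$$

Therefore $\Phi\le3c\,\Pi$. Since $1-1/\sigma=1/(3c+1)$, Lemmas 4, 5 and 10 bound the cost by
$$V+12\Phi\le36c\Big(\big(1-\tfrac1\sigma\big)V+\Pi\Big)\le108c\,\mathrm{LP}(1).\tag{3}$$
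The theorem follows from $\mathrm{LP}(1)\le2\,\mathrm{OPT}$. ◀

## 5 Speed and Machines on Identical Machines

Now the adversary has $m$ identical machines of unit speed, and the algorithm has $M$ identical machines of speed $s\ge1$. Put $k=\lceil m/s\rceil$ and $L=\lfloor M/k\rfloor$, and assume $L\ge1$. Hidden constants in this section may depend on $m$, $M$ and $s$.

▶ **Lemma 12.** *Every randomized algorithm has competitive ratio $\Omega(\epsilon_r^{-1/L})$ against an oblivious adversary. This holds for unit weights, even if the rejection budget is imposed only in expectation.*

**Proof.** Let $K$ be a large integer and $\kappa>0$ a small constant, chosen in this order as functions of $m,M,s$. Let $N=\lfloor\kappa\epsilon_r^{-1/L}\rfloor$. We may assume $N\ge2$.

**The instance.** For $1\le h\le L+1$, a job of level $h$ has size $p_h=(NK(K+1))^{1-h}$ at the adversary's speed. An *$h$-block* consists of $N$ consecutive rounds, each made of $K+1$ slots of length $p_h$. At the start of each of the first $K$ slots of a round, $m$ jobs of level $h$ are released. We call these $NKm$ jobs the block's own jobs.

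If $h\le L$, each slot is divided into $K$ equal *steps*, so that a step is as long as an $(h+1)$-block. Independently in each round, with probability $1/K$, one of the first $K^2$ steps is chosen uniformly and *filled* with a fresh $(h+1)$-block. The instance is a single $1$-block.

The adversary runs each batch in its own slot. If a slot contains a filled step, it leaves that slot to the inner block and delays the remaining batches of the round by one slot. A job of level $h$ thus has flow-time at most $2p_h$. There are at most $N^{h-1}$ $h$-blocks, so always $\mathrm{OPT}=O(N)$. There are at most $2KmN^{L+1}$ jobs, so the expected number of rejections is at most $\mu N$, where $\mu=2Km\kappa^L$.

**Good blocks.** A step of an $h$-block is *loaded* if, just before it begins, at least $k$ running jobs of level $h$ are due to last until its end. The $1$-block is *good*, and an $(h+1)$-block is good if it fills a loaded step of a good $h$-block. Goodness is independent of the random choices inside the block.

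Let $g_h$ be the expected number of good $h$-blocks. An own job of a block is *late* if it is not completed by the end of the block. Let $u_h$ be the expected number of late jobs of good $h$-blocks. We claim that, for some constant $\alpha\in(0,1]$ independent of $\kappa$ and for all $h\le L$,
$$u_h\le Nm\,g_h\quad\Longrightarrow\quad g_{h+1}\ge\alpha Ng_h.\tag{4}$$

Call a step *exposed* if it is among the first $K^2$ steps of its round and no earlier step of the round was filled. In expectation, a block has at most $2NK$ steps that are not exposed. Let $A$ be the expected number of exposed loaded steps in good $h$-blocks.

Say that an execution *covers* a step if it begins before the step and lasts until its end. An own job that is not late covers at least $K/s-2$ steps of its block. A step is covered by at most $k-1$ such jobs if it is not loaded, and by at most $M$ in any case. Under the hypothesis of (4), this gives
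$$(K-1)Nm\,(K/s-2)\,g_h\le(k-1)NK^2g_h+M(2NKg_h+A).$$
Since $m/s>k-1$, taking $K$ large enough yields $A=\Omega(Ng_h)$. Conditioned on the past, an exposed step is filled with probability at least $1/K^3$. Hence $g_{h+1}\ge A/K^3$, which proves (4).

**Some level has many late jobs.** If the hypothesis of (4) first fails at some $h\le L$, then $u_h\ge\alpha^LmN^h$. Otherwise $g_{L+1}\ge(\alpha N)^L$.

In the latter case, consider a good $(L+1)$-block. For each $h\le L$, the loaded step of level $h$ containing it provides $k$ jobs of level $h$ that are due to run throughout the block. If none of these jobs is rejected, at most $M-Lk\le k-1$ machines remain. For large $K$, they complete at most $(k-1)sN(K+1)\le(K-1)Nm$ own jobs, so at least $Nm$ are late.

The execution of a job of level $h$ meets at most two rounds of that level. Its rejection therefore affects at most $2N^{L-h}\le2N^{L-1}$ blocks of level $L+1$. It follows that
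$$u_{L+1}\ge Nm(\alpha^L-2\mu)N^L.$$

Put $\beta=\alpha^L/8$ and choose $\kappa$ so that $\mu\le\beta$. In either case, some level $h$ has $u_h\ge4\beta mN^h$. In expectation, at most $\beta N$ of these late jobs are rejected. At most $\beta mN^h$ of them are released within $\beta Np_h$ of the end of their block. The others number at least $2\beta mN^h$ in expectation, and each has flow-time at least $\beta Np_h$. The expected cost is $\Omega(N^{h+1}p_h)=\Omega(N^2)$, so the ratio is $\Omega(N)$ on some instance in the support. ◀

▶ **Theorem 13.** *Fix $m$, $M$ and $s\ge1$ with $L\ge1$. If $m/s$ is not an integer, the optimal competitive ratio for total weighted flow-time is $\Theta(\epsilon_r^{-1/L})$, for both deterministic and randomized algorithms. If $m/s$ is an integer and $L\ge2$, it is $\Omega(\epsilon_r^{-1/L})$ and $O(\epsilon_r^{-1/(L-1)})$.*

**Proof.** The lower bound is Lemma 12. For the upper bound, regard $kL$ of the algorithm's machines as $L$ copies of each of $k$ machines, and measure sizes at speed $s$. Given a schedule of the adversary, set $x_{ij}(t)=1/(ks)$ for all $k$ machines $i$ whenever $j$ is running. This is a feasible solution of the linear program with $a=m/(ks)$. Since $s\ge1$, job $j$ contributes at most $w_jF_j+w_jp_j\le2w_jF_j$. Thus $\mathrm{LP}(a)\le2\,\mathrm{OPT}$.

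If $m/s$ is not an integer, then $a<1$ and we apply (2) with $\ell=L$. Otherwise $a=1$ and we apply (3). ◀

## 6 Conclusion

For deterministic algorithms on unrelated machines, with any fixed speed-up $0<\epsilon_s\le1$, the use of $\ell$ copies replaces the factor $1/\epsilon_r$ in the competitive ratio by its $\ell$-th root, and this is best possible. For $\ell\ge2$, the speed-up is needed to reach this exponent.

Two questions remain. The first is the exact deterministic exponent at unit speed, which lies between $\frac1\ell+\frac1{\ell(\ell+1)}$ and $\frac1\ell+\frac1{\ell(\ell-1)}$. The second is whether the separation between unit speed and higher speeds persists for randomized algorithms, since the adversary of Theorem 3 reacts to the algorithm's decisions.
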